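\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{The Exact Signal-to-Noise Exponent of Active Sampling\\ Count Sketch (ASCS) with Multiple Hash Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active Sampling Count Sketch (ASCS) looks for the large entries of a sparse covariance matrix in one pass. After an exploration period, it updates an entry only if the current estimate exceeds a rising threshold. Dai, Desai, Heckel and Shrivastava bounded the resulting gain in signal-to-noise ratio (SNR) for one hash table and independent Gaussian entries. The logarithm of their bound grows linearly in time, and the bound saturates at about $R/k$, for $R$ buckets and $k$ signals. We analyze the same algorithm with any odd number $K\ge3$ of tables, for dependent entries with unequal variances. We prove that the logarithm of the gain grows \emph{quadratically} in time, until the gain is of order $(R/k)^{(K+1)/2}$. For fixed $K$, a matching upper bound shows that both the leading constant of the exponent and the order of this limit are exact in the Gaussian model. As a consequence, ASCS can recover sparse signals among $p$ entries with a factor $\sqrt{\ln p}$ fewer samples than every non-adaptive linear sketch of the same size.
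\end{abstract}

\section{Introduction}

Large covariances reveal associations between genes, words and other features. With millions of features, the covariance matrix has trillions of entries, and a streaming algorithm can keep only a small summary of it.

\head{Problem Setting:} We treat the entries as $p$ random variables. At most $k$ of them, the signals, have mean at least $u$, and the others have mean zero. Samples arrive one at a time, and the task is to find the signals with far fewer than $p$ counters.

\head{Count sketch and active sampling:} Count sketch (CS)~\cite{ccf} adds every variable to one of $R$ buckets in each of $K$ tables. If each variable has variance $\sigma^2$, then a bucket collects noise of variance about $\nu=\sigma^2p/R$ per sample. ASCS, proposed by Dai, Desai, Heckel and Shrivastava~\cite{ascs}, runs CS for $T_0$ samples. From then on it inserts a variable only if its estimated sum is at least $\theta(t-T_0)$.

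The main result of~\cite{ascs}, their Theorem~3, concerns $K=1$, independent Gaussian variables, and an exploration period that is a fixed fraction of a sufficiently long stream. It states that the SNR of the inserted data exceeds that of CS by a factor of at least
\begin{equation}\label{eq:old}
\frac{1-\delta^*}{\Phi\bigl(-\theta(\sqrt t-\sqrt{T_0})/(\kappa_0\sigma)\bigr)\,p_0+1-p_0}.
\end{equation}
Here $\Phi$ is the standard normal distribution function, $\kappa_0^2\approx1+p/R$, and $1-p_0\approx k/R$ is their ``saturation probability''. The allowed miss probability $\delta^*$ must exceed $1-p_0$. For several tables, which their experiments use, they suggest an approximate formula that replaces $p_0$ by $p_0^K$ and divides $p/R$ by $2K/\pi$. That formula saturates at about $R/(Kk)$.

\head{Central idea of the analysis:} With one table, a counter that is large by chance keeps its own variables active and goes on collecting their noise. With three or more tables, a variable also needs a large counter in \emph{another} table. The variables of one bucket are spread over many buckets of the other tables, and most of those counters soon fall below the threshold. We prove that this shuts off nearly all the noise entering every signal-free bucket, even a bucket whose own counter is unusually large. The accumulated variance therefore stays close to $\nu T_0$ while the threshold climbs. We call this \emph{freezing}. The difficulty is that the tables are coupled at every step through the sampling decisions.

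\head{Our contributions:} Put $m=(K+1)/2$ and $\beta=k/R$. For fixed $K$, we show that the SNR gain $G(t)$ satisfies
\[
\ln G(t)= m\,\min\Bigl\{(1\pm\eps)\frac{\theta^2(t-T_0)^2}{2\nu T_0},\ \ln\frac1\beta\Bigr\}\pm O(1).
\]
The lower bound (Theorem~\ref{thm:main}) needs neither independence nor normality. It applies to the actual products of correlated Gaussian features. The upper bound (Theorem~\ref{thm:tight}) holds in the independent Gaussian model. Table~\ref{tab} compares the result with~\eqref{eq:old}. Theorem~\ref{thm:samples} then shows that the gain reduces the number of samples needed for recovery.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & Theorem 3 of~\cite{ascs} & This paper\\
\midrule
Tables & $K=1$ & odd $K\ge3$\\
Variables & independent, Gaussian & dependent, sub-exponential\\
Exploration & $T_0=cT$, $T$ sufficiently large & any $T_0\ge C\nu/(\eps\theta)^2$\\
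Exponent of the gain & $\theta^2(\sqrt t-\sqrt{T_0})^2/(2\nu)$ & $(1-\eps)\,m\,\theta^2(t-T_0)^2/(2\nu T_0)$\\
Limit of the gain & about $1/\beta$ & order $\beta^{-m}$\\
Floor of the miss bound & about $\beta$ & $(8\beta)^m$\\
Matching upper bound & none & yes\\
\bottomrule
\end{tabular}
\caption{Guarantees for ASCS when $R$ and $p/R$ are large, in the sense of Section~\ref{sec:assume}.}\label{tab}
\end{table}

\section{Related Work}

The closest work is~\cite{ascs}, from which we take the algorithm, the problem and the definition of SNR. We know of no later improvement of its guarantees, and our proofs do not rely on its theorems. Two other lines of work are relevant.

\head{Analyses of count sketch:} Minton and Price~\cite{mp} obtain sharp concentration for CS with fully random hashing. Larsen, Pagh and T\v{e}tek~\cite{lpt} show that a median of three tables can have much smaller variance than a single table. The power $m$ in our bounds comes from the same majority effect. In both papers the input is independent of the hash functions. Cohen et al.~\cite{cohen} show that CS can fail when its input depends on its earlier answers. The input of ASCS does depend on those answers, so the standard analysis does not apply to it. We handle this with exponential supermartingales, a classical tool that is surveyed in~\cite{howard} and also appears in~\cite{ascs}.

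\head{Adaptive sensing:} Distilled sensing~\cite{hcn} repeatedly discards coordinates that look like noise. Indyk, Price and Woodruff~\cite{ipw} and Malloy and Nowak~\cite{mn} show that adaptivity reduces the cost of sparse recovery, and Castro~\cite{castro} gives lower bounds. Acharya et al.~\cite{acst} study interactivity in sparse mean estimation, including with few linear measurements per sample. These procedures base each stage on fresh measurements, whereas ASCS feeds its decisions back into the same counters. Adaptive procedures are already known to remove the factor $\ln p$ from the cost of recovery. The restarts in Theorem~\ref{thm:samples}(b) borrow the idea of distilled sensing, and the lower bounds in Theorem~\ref{thm:samples}(c) are standard.

\section{Problem statement}

We observe i.i.d.\ copies $X^{(1)},X^{(2)},\dots$ of a vector $X\in\mathbb R^p$ with mean $\mu$. At most $k\ge1$ variables are \emph{signals}, with $\mu_i\ge u>0$. All others are \emph{noise}, with $\mu_i=0$. The signal set is fixed. If it is random, as in~\cite{ascs}, one can condition on it.

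\head{Online sparse covariance estimation:} For a centered vector $Y\in\mathbb R^d$, take $X=(Y_aY_b)_{a<b}$. Then $p=\binom d2$, and $\mu$ lists the off-diagonal covariances.

\head{Notation:} Throughout, $K=2m-1\ge3$, $\beta=k/R<1$, and $\xi=X-\mu$. The sketch has $M=KR$ counters.

\head{Performance metric:} Following~\cite{ascs}, the SNR of a step is the expected sum of squares of the inserted signal variables, divided by the same quantity for the inserted noise variables. Expectations are over samples and hash functions. CS inserts everything, so its SNR does not depend on the step. Assuming it is positive and finite, we define the \emph{gain}
\[
G(t)=\SNR^{(t+1)}_{\mathrm{ASCS}}\big/\SNR_{\mathrm{CS}} .
\]
We also say that a procedure achieves \emph{$\delta$-recovery} if it reports each given signal with probability at least $1-\delta$, and with probability at least $1-\delta$ reports no noise variable at all.

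\section{Active Sampling Count Sketch (ASCS)}

Algorithm~\ref{alg} restates ASCS with initial threshold zero, as in Theorem~3 of~\cite{ascs}. We omit their common factor $1/T$ from the counters and thresholds. All hash values $h_e(i)\in\{1,\dots,R\}$ and signs $s_e(i)\in\{\pm1\}$ are independent and uniform.

\begin{algorithm}[ht]
\caption{ASCS~\cite{ascs}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} exploration length $T_0$, slope $\theta\in(0,u)$, thresholds $\tau_t=\theta(t-T_0)$
\STATE Set all counters $W_{e,b}$ to zero, for $e\le K$ and $b\le R$
\FOR{$t=1,2,\dots$}
\STATE Let $a_i^{(t)}=1$ if $t\le T_0$ or if $i$ passed at time $t-1$, and $a_i^{(t)}=0$ otherwise
\STATE For all $e$ and $i$, add $s_e(i)\,a_i^{(t)}X_i^{(t)}$ to $W_{e,h_e(i)}$
\STATE For all $i$, set $\hat\mu_i^{(t)}=t^{-1}\operatorname{median}_e\, s_e(i)W_{e,h_e(i)}$
\STATE If $t\ge T_0$, variable $i$ \emph{passes at time $t$} when $t\hat\mu_i^{(t)}\ge\tau_t$
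\ENDFOR
\end{algorithmic}
\end{algorithm}

The theorems of~\cite{ascs} use $|\hat\mu_i^{(t)}|$ in the last test. Our results hold for both versions, because we use only two properties:
\begin{itemize}
\item[(P1)] If $s_e(i)W_{e,h_e(i)}\ge\tau_t$ in at least $m$ tables, then $i$ passes.
\item[(P2)] If $i$ passes, there is a sign $\varsigma$ with $\varsigma s_e(i)W_{e,h_e(i)}\ge\tau_t$ in at least $m$ tables.
\end{itemize}

\section{Choice of hyperparameters}

This section states our assumptions and then bounds the two kinds of sampling error. The length $T_0$ controls missed signals, and the thresholds control inserted noise. All proofs are in Section~\ref{sec:proofs}.

\subsection{Distribution assumptions and their motivation}\label{sec:assume}

\textbf{Tail assumption:} There are $\sigma_1,\dots,\sigma_p\ge0$ such that, with $\|v\|_\sigma^2=\sum_i\sigma_i^2v_i^2$,
\begin{equation}\label{eq:tail}
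\E\exp\langle v,\xi\rangle\le\exp\bigl(\|v\|_\sigma^2/2\bigr)\qquad\text{whenever }\|v\|_\sigma^2\le1/4 .
\end{equation}

\noindent\emph{Motivation.} Independent variables $X_i\sim N(\mu_i,\sigma_i^2)$ satisfy~\eqref{eq:tail}. So do the products $Y_aY_b$ for $Y\sim N(0,\Sigma)$, with $\sigma_i^2=2\|\Sigma\|_{\mathrm{op}}^2$, although they are neither independent nor Gaussian. To see this, write $\langle v,X\rangle=Y^\top AY$ with $A$ symmetric and $\|A\|_F^2=\|v\|_2^2/2$. The eigenvalues $x_j$ of $\Sigma^{1/2}A\Sigma^{1/2}$ satisfy $\sum_jx_j^2\le\|v\|_\sigma^2/4\le1/16$. Hence
\[
\ln\E\exp\langle v,\xi\rangle=\sum_j\bigl(-x_j-\tfrac12\ln(1-2x_j)\bigr)\le2\sum_jx_j^2\le\|v\|_\sigma^2/2 .
\]

\noindent\textbf{Size conditions:} Fix $\eps\in(0,1/2]$ and let $C$ be a sufficiently large absolute constant. Put
\[
\nu_0=\frac1R\sum_i\sigma_i^2,\qquad \sigma_*=\max\{u,\sigma_1,\dots,\sigma_p\},\qquad D=C\eps^{-2}K^2\ln^2R .
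\]
We assume that $R$, $T_0$ and a number $\nu$ satisfy
\begin{equation}\label{eq:size}
R\ge\max\{2,D\},\qquad \nu\ge\max\{\nu_0,D\sigma_*^2\},\qquad T_0\ge C\nu/(\eps\theta)^2 .
\end{equation}

\noindent\emph{Motivation.} If all $\sigma_i$ equal $\sigma\ge u$ and the compression ratio $p/R$ is at least $D$, we can take $\nu=\sigma^2p/R$. For smaller ratios the results still apply, with $\nu=D\sigma^2$. The last condition asks that a drift of $\theta$ be visible above the noise of one bucket when exploration ends.

Assumptions~\eqref{eq:tail} and~\eqref{eq:size} are in force in Theorems~\ref{thm:miss}--\ref{thm:tight}.

\subsection{Hyperparameter: length of exploration period ($T_0$)}

Let $\vartheta=\max\{\theta,u/2\}$ and $\gamma=2\vartheta(u-\vartheta)$, so that $\gamma=u^2/2$ when $\theta\le u/2$. Call a bucket of a signal \emph{private} if it contains no other signal.

\begin{theorem}\label{thm:miss}
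Each signal has at least $m$ private buckets and passes at every time $t\ge T_0$, except with probability at most
\[
\delta_*=\Bigl(8\max\bigl\{\beta,\ \exp(-(1-\eps)\gamma T_0/\nu)\bigr\}\Bigr)^m .
\]
\end{theorem}

\noindent\textbf{Interpretation:} One bound covers the whole stream, and the choice of $T_0$ does not depend on the length of the stream. The floor $(8\beta)^m$ decreases geometrically with the number of tables once $R>8k$.

\subsection{Hyperparameter: sampling thresholds ($\tau_t$)}

The relevant scale for the threshold is the noise present at the end of exploration. Define
\[
z_t=\frac{\tau_t^2}{2\nu T_0}=\frac{\theta^2(t-T_0)^2}{2\nu T_0}.
\]

\begin{theorem}\label{thm:noise}
For each noise variable and each $t\ge T_0$, the probability that it passes at some time $r\ge t$ is at most
\[
f_t=\Bigl(8\max\bigl\{\beta,\ \exp(-(1-\eps)z_t)\bigr\}\Bigr)^m .
\]
\end{theorem}

\noindent\textbf{Interpretation:} The denominator of $z_t$ contains $T_0$, where an analysis of CS would have $t$. At the level of the exponent, the counters behave as if no noise had arrived since exploration ended.

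\section{Analysis of ASCS}

We now combine the two error bounds, show that the result cannot be improved, and derive its consequence for recovery.

\subsection{The SNR gain of ASCS}

\begin{theorem}[Main theorem]\label{thm:main}
For every odd $K=2m-1\ge3$ and every $t\ge T_0$,
\[
G(t)\ \ge\ (1-\delta_*)\,8^{-m}\min\Bigl\{\exp\Bigl((1-\eps)\,m\,\frac{\theta^2(t-T_0)^2}{2\nu T_0}\Bigr),\ \Bigl(\frac Rk\Bigr)^{m}\Bigr\}.
\]
\end{theorem}

\noindent\textbf{Interpretation:} For equal variances and large $p/R$, our exponent is $(1-\eps)m(1+\sqrt{t/T_0})^2$ times the exponent of~\eqref{eq:old}. The improvement survives a comparison at equal memory. Against one table with $KR$ buckets, the ratio is $(1-\eps)(m/K)(1+\sqrt{t/T_0})^2$. This exceeds $2(1-\eps)$ and grows without bound in $t/T_0$. The limit rises from $KR/k$ to $(R/8k)^m$.

\subsection{A matching upper bound}

\begin{theorem}\label{thm:tight}
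Let the $X_i\sim N(\mu_i,\sigma_i^2)$ be independent, with exactly $k$ signals. Suppose that $\nu=\nu_0$, $\beta\le K^{-2}$ and $\gamma T_0\ge4\nu\ln K$. There is an absolute constant $c>0$ such that each noise variable passes at time $t\ge T_0$ with probability at least
\[
\Bigl(\frac{c\eps}{K}\max\bigl\{\beta,\ \exp(-(1+\eps)z_t)\bigr\}\Bigr)^m .
\]
Consequently, $G(t)\le(K/c\eps)^m\min\{\exp((1+\eps)mz_t),\ (R/k)^m\}$.
\end{theorem}

\noindent\textbf{Interpretation:} When $\delta_*\le1/2$, Theorems~\ref{thm:main} and~\ref{thm:tight} give the formula for $\ln G(t)$ in the introduction, with an $O(1)$ term that depends only on $K$ and $\eps$.

\subsection{Sample size for recovery}

Define $T_*=\sum_i\sigma_i^2/(Mu^2)$, and take $\eps=1/2$ and $\theta=u/2$. The constants in $O(\cdot)$ below depend only on $K$.

\begin{theorem}\label{thm:samples}
Let $\delta\le1/8$. Assume~\eqref{eq:tail}, $R\ge\max\{2,D\}$, $\nu_0\ge4D\sigma_*^2\ln p$ and $(8\beta)^m\le\delta/(2p)$.
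\begin{itemize}
\item[(a)] ASCS achieves $\delta$-recovery with $O\bigl(T_*\sqrt{\ln(1/\delta)\ln(p/\delta)}\bigr)$ samples. If it keeps running, then for each signal $i$, with probability at least $1-2\delta$, the difference between $\hat\mu_i^{(t)}$ and the exact sample mean of $X_i$ is at most a finite random constant times $1/t$.
\item[(b)] ASCS with $O(\ln\ln p)$ restarts achieves $\delta$-recovery with $O(T_*\ln(1/\delta))$ samples. It stores two extra bits per counter for each restart, besides the hash functions.
\item[(c)] Let the $X_i\sim N(\mu_i,\sigma^2)$ be independent. Consider any procedure that takes $M$ linear measurements of each sample and achieves $\delta$-recovery for all sets of at most $k$ signals. It needs at least $2T_*\ln(1/(4\delta))$ samples. If its measurements are non-adaptive, it needs at least $T_*\ln(p/4)$ samples.
\end{itemize}
\end{theorem}

\noindent\textbf{Interpretation:} The hypotheses hold for fixed $\delta$ and large $p$ if, for example, all $\sigma_i$ equal $\sigma\ge u$, $k\le p^a$, $R=\lceil p^b\rceil$, $0\le a<b<1$ and $m(b-a)>1$. Unmodified ASCS then needs $O(T_*\sqrt{\ln p})$ samples. CS needs $\Omega(T_*\ln p)$, however its counters are divided into tables and however they are decoded. With restarts, ASCS is optimal up to a constant among adaptive linear sketches. The guarantees in (a) and (b) depend on the average of the $\sigma_i^2$, and the algorithms do not need to know the individual values.

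\section{Conclusion}

With three or more tables, active sampling freezes the collision noise of count sketch. This gives an SNR exponent that is quadratic in time and a limit of order $(R/k)^{(K+1)/2}$, and both are exact in the Gaussian model. Our constant $C$ is large and has not been optimized, so the theorems describe scaling rather than performance at a particular size. The analysis also uses fully random hashing and noise means that are exactly zero. Relaxing these two assumptions remains open.

\section{Proofs of theorems}\label{sec:proofs}

Put $\eta=\eps/100$, $n=\lceil3K\ln R\rceil$ and $\Delta=\sqrt{\nu T_0}/\theta$. For $C$ large enough, \eqref{eq:size} implies
\begin{equation}\label{eq:facts}
\min\{R,\ \nu/\sigma_*^2,\ T_0\}\ge D\ge20n^2/\eta^2,\qquad 1\le\Delta\le\eta T_0/240 .
\end{equation}
We also use $1/R\le\beta$ and $\exp(-n)\le R^{-3K}$.

We identify a bucket $B$ with the set of variables it contains, and write $w(A)=\sum_{i\in A}\sigma_i^2$. A bucket is \emph{clean} if it contains no signal. For a bucket $B$ of table $e$, let $W_B(t)$ be its counter after step $t$, and define
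\[
N_B(t)=\sum_{r\le t}\sum_{i\in B}s_e(i)a_i^{(r)}\xi_i^{(r)},\qquad
\Lambda_B(t)=\sum_{r\le t}\sum_{i\in B}\sigma_i^2a_i^{(r)} .
\]
If $B$ is clean, then $W_B=N_B$. We first prove three lemmas.

\begin{lemma}\label{lem:hash}
With probability at least $1-R^{-2K}$ the hashing is \emph{regular}, meaning that:
\begin{itemize}
\item[(H1)] $|w(B)-\nu_0|\le\eta\nu$ for every bucket $B$;
\item[(H2)] $w(B\cap B')\le\eta\nu/n$ for all distinct buckets $B,B'$;
\item[(H3)] for every bucket $B$ and every other table $e'$, the noise variables of $B$ whose bucket in table $e'$ contains a signal have total weight at most $(2\beta+1/n)\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider a sum of independent variables in $[0,\nu/D]$ with mean $x$. By Bernstein's inequality, it deviates from $x$ in a given direction by more than $\sqrt{2xn\nu/D}+n\nu/D$ with probability at most $\exp(-n)$. In particular, it exceeds $2x+2n\nu/D$ with at most this probability.

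For (H1), the mean is $\nu_0\le\nu$. For (H2), buckets of one table are disjoint, and for different tables the mean is at most $\nu/R$. For (H3), condition on the positions of the signals in table $e'$. The sum is then over independent terms and has mean at most $\beta\nu$. In each case \eqref{eq:facts} gives the stated bound. There are at most $K^2R^2\le R^3$ events, and $R^{3-3K}\le R^{-2K}$.
\end{proof}

In the next two lemmas we condition on a regular hashing and on all signs, so the only randomness is in the samples.

\begin{lemma}\label{lem:cross}
Let $B_1,\dots,B_q$ be distinct buckets, with $q\le n$. Let $\lambda_l,x_l$ be real numbers with $\lambda_l^2\le1/(5n\nu)$, and put $\tilde\Lambda_l(t)=\Lambda_{B_l}(t)+q\eta\nu t/n$. Then $\tilde\Lambda_l(t)\le(1+2\eta)\nu t$, and
\[
\Prb\Bigl[\text{for each $l$ there is a $t$ with }\ \lambda_lN_{B_l}(t)-\tfrac12\lambda_l^2\tilde\Lambda_l(t)\ge x_l\Bigr]\le\exp\Bigl(-\sum_lx_l\Bigr).
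\]
\end{lemma}

\begin{proof}
The first claim follows from (H1). Let $t_l$ be the first time at which the $l$-th inequality holds, or $\infty$ if there is none. Define
\[
Q_t=\exp\sum_l\Bigl(\lambda_lN_{B_l}(t\wedge t_l)-\tfrac12\lambda_l^2\tilde\Lambda_l(t\wedge t_l)\Bigr).
\]
At step $r$, the terms involving $N$ change by $\langle v,\xi^{(r)}\rangle$, where $v$ is determined by the earlier samples. Expand $\|v\|_\sigma^2$, and bound the cross terms using (H2) and $2|\lambda_l\lambda_{l'}|\le\lambda_l^2+\lambda_{l'}^2$. This gives
\[
\|v\|_\sigma^2\le\sum_{l:\,t_l\ge r}\lambda_l^2\bigl(\tilde\Lambda_l(r)-\tilde\Lambda_l(r-1)\bigr)\le\frac{1+2\eta}5\le\frac14 .
\]
By~\eqref{eq:tail}, $Q_t$ is a supermartingale with $Q_0=1$. If all $t_l$ are finite, then $Q_t\ge\exp(\sum_lx_l)$ for all large $t$. Fatou's lemma finishes the proof.
\end{proof}

\begin{lemma}[Freezing]\label{lem:freeze}
With probability at least $1-R^{-2K}$, every clean bucket $B$ satisfies, for all $t\ge T_0$,
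\[
\Lambda_B(t)-\Lambda_B(T_0)\le\eta\nu T_0+(4\beta+2/n)\,\nu(t-T_0).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: how long the noise in a bucket stays above the threshold.} For any bucket $B$, let $Z_B$ count the times $t\ge T_0$ with $|N_B(t)|\ge\tau_t$, and let $Z'_B=(Z_B-5\Delta)_+/(2\Delta)$. Suppose that $Z'_B>y\ge0$. Then $Z_B>1+\Delta(4+2y)$, so one of the counted times has $t-T_0>\Delta(4+2y)$. At that time, one of the two choices $\lambda=\pm1/\sqrt{\nu T_0}$ gives
\[
\lambda N_B(t)-\tfrac12\lambda^2(1+2\eta)\nu t\ \ge\ \frac{t-T_0}\Delta-\frac t{T_0}\ \ge\ \frac{t-T_0}{2\Delta}-1\ \ge\ 1+y,
\]
where we used $T_0\ge2\Delta$. By~\eqref{eq:facts}, $\lambda^2\le1/(5n\nu)$. Apply Lemma~\ref{lem:cross} to $q\le n$ distinct buckets and sum over the $2^q$ choices of signs. We get
\[
\Prb[Z'_{B_l}>y_l\text{ for all }l]\le2^q\exp\Bigl(-q-\sum_ly_l\Bigr)\le\exp\Bigl(-\sum_ly_l\Bigr).
\]
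Integrating against $\prod_l\alpha_ly_l^{\alpha_l-1}$ shows that, for positive integers $\alpha_l$,
\begin{equation}\label{eq:moments}
\E\prod_l(Z'_{B_l})^{\alpha_l}\le\prod_l\alpha_l!\,.
\end{equation}

\emph{Step 2: averaging over another table.} Fix a bucket $B$ and another table $e'$, with buckets $B_1,\dots,B_R$. Put $w_b=w(B\cap B_b)$ and $U=\sum_bw_bZ'_{B_b}$. By (H1) and (H2), $\sum_bw_b\le3\nu/2$ and $nw_b/\nu\le1/2$. Each monomial of $U^n$ involves at most $n$ buckets. The multinomial theorem and~\eqref{eq:moments} therefore give
\[
\E U^n\le n!\sum_{\alpha_1+\dots+\alpha_R=n}\ \prod_bw_b^{\alpha_b}
\le n!\Bigl(\frac\nu n\Bigr)^n\prod_b\Bigl(1-\frac{nw_b}\nu\Bigr)^{-1}\le\nu^n\exp(3n).
\]
By Markov's inequality, $U\le\exp(4)\nu$ except with probability $\exp(-n)$. There are at most $R^2$ pairs $(B,e')$. So, except with probability $R^{-2K}$, all of them satisfy
\begin{equation}\label{eq:avg}
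\sum_bw_bZ_{B_b}\le5\Delta\cdot\tfrac32\nu+2\Delta U\le120\,\nu\Delta .
\end{equation}

\emph{Step 3: passing requires another table.} Let $B$ be a clean bucket of table $e$, and suppose that $j\in B$ passes at time $r$. By (P2), at least $m-1=(K-1)/2$ of the other buckets of $j$ have $|W|\ge\tau_r$. Each of these either contains a signal or has $|N|\ge\tau_r$. Writing $B_{e'}(j)$ for the bucket of $j$ in table $e'$, we obtain
\[
a_j^{(r+1)}\le\frac2{K-1}\sum_{e'\ne e}\Bigl(\one[B_{e'}(j)\text{ is not clean}]+\one\bigl[|N_{B_{e'}(j)}(r)|\ge\tau_r\bigr]\Bigr).
\]
Multiply by $\sigma_j^2$, and sum over $j\in B$ and $T_0\le r<t$. By (H3) and~\eqref{eq:avg}, the result is at most $2(2\beta+1/n)\nu(t-T_0)+240\nu\Delta$. Finally, $240\Delta\le\eta T_0$.
\end{proof}

We record two consequences. Put $\rho=4\beta+1/\ln R$, and note that $(K+2)/n\le1/\ln R$. On the event of Lemma~\ref{lem:freeze}, for clean $B$, $q\le K$ and $t\ge T_0$,
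\begin{equation}\label{eq:V}
\Lambda_B(t)+q\eta\nu t/n\le V(t):=(1+3\eta)\nu T_0+\rho\nu(t-T_0).
\end{equation}
Next, $t-T_0=\Delta\sqrt{2z_t}$, and $\rho\sqrt{\ln(1/\beta)}\le3$ because $\beta\sqrt{\ln(1/\beta)}\le1/2$ and $1/\beta\le R$. Hence
\begin{equation}\label{eq:window}
z_t\le2\ln(1/\beta)\quad\Longrightarrow\quad\rho(t-T_0)\le6\Delta\le\eta T_0 .
\end{equation}

\head{Proof of Theorem~\ref{thm:miss}:} For a signal $i$ and its bucket $B$ in table $e$, let $F_{i,B}$ be the event that $-s_e(i)N_B(t)>ut-\tau_t$ for some $t\ge T_0$. If $B$ is private and $i$ was inserted at every step up to $t$, then $s_e(i)W_B(t)=\mu_it+s_e(i)N_B(t)$. In that case
\begin{equation}\label{eq:private}
s_e(i)W_B(t)\ge\tau_t\quad\text{unless $F_{i,B}$ occurs.}
\end{equation}
Take $\lambda=2(u-\vartheta)/((1+2\eta)\nu)$. Then $\lambda\le u/\nu$, so $\lambda^2\le1/(5n\nu)$. Since $ut-\tau_t\ge(u-\vartheta)t+\vartheta T_0$, the event $F_{i,B}$ provides a time $t$ with
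\[
-s_e(i)\lambda N_B(t)-\tfrac12\lambda^2(1+2\eta)\nu t\ge\lambda\vartheta T_0\ge x:=(1-\eps)\gamma T_0/\nu .
\]
By Lemma~\ref{lem:cross}, given a regular hashing, any $q$ of the events $F_{i,B}$ occur together with probability at most $\exp(-qx)$.

Suppose that the conclusion of the theorem fails for $i$. Then there is a set $E$ of $m$ tables in each of which the bucket $B$ of $i$ is not private or $F_{i,B}$ occurs. This is immediate if $i$ has fewer than $m$ private buckets. Otherwise, apply (P1) and~\eqref{eq:private} at the first time $i$ does not pass. For a given $E$ and a regular hashing, the probability of this is at most
\[
\prod_{e\in E}\bigl(\one[\text{the bucket of $i$ in table $e$ is not private}]+\exp(-x)\bigr).
\]
Under the unconditioned hashing, these indicators are independent and have means at most $\beta$. The product therefore has mean at most $(\beta+\exp(-x))^m$. There are $\binom Km\le4^{m-1}$ sets $E$, so the failure probability is at most $\delta_*/4+R^{-2K}\le\delta_*$. \hfill$\square$

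\head{Proof of Theorem~\ref{thm:noise}:} Allow $t$ to be real. The claim is trivial for $t=T_0$. We may assume that $(1-\eps)z_t\le\ln(1/\beta)$, since lowering $t$ to the point of equality enlarges the event and does not change $f_t$. By~\eqref{eq:window}, $V(t)\le(1+4\eta)\nu T_0$.

Put $\lambda=\tau_t/V(t)$. Then $\lambda^2\le2z_t/(\nu T_0)\le4\ln R/(D\nu)\le1/(5n\nu)$. Also $\lambda\le\theta/(\rho\nu)$, so the affine function $r\mapsto\lambda\tau_r-\lambda^2V(r)/2$ is nondecreasing. For all $r\ge t$ we thus have
\begin{equation}\label{eq:line}
\lambda\tau_r-\tfrac12\lambda^2V(r)\ge\frac{\tau_t^2}{2V(t)}\ge\frac{z_t}{1+4\eta}\ge x:=(1-\eps)z_t .
\end{equation}

Suppose that the hashing is regular, that the event of Lemma~\ref{lem:freeze} holds, and that the noise variable $i$ passes at a time $r\ge t$. Take a sign $\varsigma$ and a set $E$ of $m$ tables as in (P2). By~\eqref{eq:V} and~\eqref{eq:line}, the clean buckets of $i$ in $E$ satisfy the event of Lemma~\ref{lem:cross}, with coefficients $\varsigma s_e(i)\lambda$ and levels $x$. For given $\varsigma$, $E$ and hashing, this has probability at most
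\[
\prod_{e\in E}\bigl(\one[\text{the bucket of $i$ in table $e$ is not clean}]+\exp(-x)\bigr).
\]
Average over the hashing as in the previous proof, sum over $\varsigma$ and $E$, and add the failure probabilities of Lemmas~\ref{lem:hash} and~\ref{lem:freeze}. The total is at most
\[
2\cdot4^{m-1}(\beta+\exp(-x))^m+2R^{-2K}\le f_t/2+\beta^m\le f_t .\tag*{$\square$}
\]

\head{Proof of Theorem~\ref{thm:main}:} Let $\pi_i$ be the probability that $i$ passes at time $t$. The sample $X^{(t+1)}$ is independent of this event, so
\begin{equation}\label{eq:gain}
G(t)=\frac{\sum_{\text{signals}}\pi_i\,\E X_i^2}{\sum_{\text{signals}}\E X_i^2}\Bigg/\frac{\sum_{\text{noise}}\pi_i\,\E X_i^2}{\sum_{\text{noise}}\E X_i^2}.
\end{equation}
The first fraction is at least $1-\delta_*$ by Theorem~\ref{thm:miss}. The second is at most $f_t$ by Theorem~\ref{thm:noise}. \hfill$\square$

\head{Proof of Theorem~\ref{thm:tight}:} Fix a noise variable $i$, and let $B_1,\dots,B_m$ be its buckets in the first $m$ tables. We prove one lower bound on $\pi_i$ for each term of the maximum. The bound on $G(t)$ then follows from~\eqref{eq:gain}.

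\emph{Part 1: collisions with signals.} With probability at least $(\beta(1-\beta)/2)^m\ge(\beta/4)^m$, each $B_e$ contains exactly one signal $j_e$, and $s_e(j_e)=s_e(i)$. The signals $j_e$ need not be distinct. Given this event, all their buckets in the remaining $m-1$ tables are private with probability at least $1-m(m-1)\beta\ge3/4$. So both events hold, and the hashing is regular, with probability at least $\frac34(\beta/4)^m-R^{-2K}\ge\frac12(\beta/4)^m$.

Fix such a hashing. Each $j_e$ has $m$ private buckets, namely $B_e$ and those in the remaining tables. By the proof of Theorem~\ref{thm:miss}, each of the at most $m^2$ corresponding events $F_{j_e,B}$ has probability at most $\exp(-\gamma T_0/(2\nu))\le K^{-2}$. Since $m^2/K^2<1/2$, none of them occurs with probability at least $1/2$. In that case, induction on time using~\eqref{eq:private} and (P1) shows that every $j_e$ always passes and that $s_e(i)W_{B_e}(t)\ge\tau_t$ for all $e\le m$. Hence $i$ passes, and $\pi_i\ge\frac14(\beta/4)^m$.

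\emph{Part 2: noise left from exploration.} We may assume that $\exp(-(1+\eps)z_t)>\beta$. With probability at least $1-m\beta-R^{-2K}\ge1/2$, the hashing is regular and $B_1,\dots,B_m$ are clean. Fix such a hashing and the signs. The vector $g$ with coordinates
\[
g_e=s_e(i)N_{B_e}(T_0)/\sqrt{\nu T_0},\qquad e\le m,
\]
is centered Gaussian. By (H1), the diagonal entries of its covariance lie in $[1-\eta,1+\eta]$. By (H2), the off-diagonal entries of each row have absolute sum at most $\eta$. Subtracting $(1-2\eta)I$ therefore leaves a positive semidefinite matrix. So $g$ has the law of $\sqrt{1-2\eta}\,g'+g''$, where $g'$ is standard normal and $g''$ is an independent centered Gaussian vector with coordinate variances at most $3\eta$.

Put $y=\sqrt{6\eta\ln(2m)}$ and $x=(\sqrt{2z_t}+2y)/\sqrt{1-2\eta}$. Each $g''_e$ is below $-y$ with probability at most $1/(2m)$. Thus the event $E_0=\{\min_eg_e\ge\sqrt{2z_t}+y\}$ has probability at least $\frac12\Phi(-x)^m$.

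Now condition on the first $T_0$ samples. For Gaussian data, \eqref{eq:tail} holds for all $v$, so $\exp(\lambda N_B-\lambda^2\Lambda_B/2)$ is a supermartingale for every $\lambda$. Optimizing over $\lambda$ shows that the joint event
\[
s_e(i)\bigl(N_{B_e}(t)-N_{B_e}(T_0)\bigr)\le-y\sqrt{\nu T_0},\qquad\Lambda_{B_e}(t)-\Lambda_{B_e}(T_0)\le2\eta\nu T_0
\]
has conditional probability at most $\exp(-y^2/(4\eta))\le1/(2m)$. By~\eqref{eq:window}, the second inequality holds on the event of Lemma~\ref{lem:freeze}. If $E_0$ holds and the first inequality fails for every $e\le m$, then $s_e(i)W_{B_e}(t)\ge\sqrt{2z_t\nu T_0}=\tau_t$ for every $e\le m$, and $i$ passes. Hence
\begin{equation}\label{eq:lower}
\pi_i\ge\tfrac12\bigl(\tfrac14\Phi(-x)^m-R^{-2K}\bigr).
\end{equation}

It remains to estimate $\Phi(-x)$. Since $\eta=\eps/100$,
\[
\frac{x^2}2\le\frac{(1+\eps/4)z_t+(1+4/\eps)\,2y^2}{1-2\eta}\le(1+\eps/2)z_t+0.6\ln(2m).
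\]
The standard bound $\Phi(-x)\ge c_0\exp(-x^2/2)/(1+x)$ gives, for absolute constants $c_0,c_1>0$,
\[
\Phi(-x)\ge c_1\sqrt\eps\,\exp\bigl(-(1+\eps/4)x^2/2\bigr)\ge\frac{c_1\sqrt\eps}{2m}\exp(-(1+\eps)z_t).
\]
The right side is at least $c_1\sqrt\eps/(2mR)$, which is at least $R^{-2}$ when $C$ is large. So $R^{-2K}\le R^{-2m-1}\le\frac18\Phi(-x)^m$, and~\eqref{eq:lower} yields $\pi_i\ge\frac1{16}\Phi(-x)^m$. \hfill$\square$

\head{Proof of Theorem~\ref{thm:samples}:} We begin with a general choice of parameters. Suppose that $(8\beta)^m\le f\le\delta'\le1/8$ and that $\nu$ satisfies the second condition of~\eqref{eq:size}. Take $T_0=\lceil C_1\nu\ln(1/\delta')/u^2\rceil$ for a large absolute constant $C_1$. Let $T\ge T_0$ be the least integer with $z_T\ge2\ln(8/f)$. Then~\eqref{eq:size} holds, and
\begin{equation}\label{eq:stage}
\delta_*\le\delta',\qquad f_T\le f,\qquad T=O\Bigl(\frac\nu{u^2}\sqrt{\ln(1/\delta')\ln(1/f)}\Bigr).
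\end{equation}
Note also that $\nu_0/u^2=KT_*$.

(a) Use~\eqref{eq:stage} with $\nu=\nu_0$, $\delta'=\delta$ and $f=\delta/p$, and report the variables that pass at time $T$. Theorem~\ref{thm:miss} handles the signals. By Theorem~\ref{thm:noise} and a union bound, with probability at least $1-\delta$ no noise variable passes at any time $r\ge T$.

Suppose that this holds together with the event of Theorem~\ref{thm:miss} for $i$. In each of $m$ private buckets, $s_e(i)W_B(t)-\sum_{r\le t}X_i^{(r)}$ is then constant for $t\ge T$. The median of $2m-1$ numbers lies between the minimum and maximum of any $m$ of them. This proves the second claim.

(b) Let $J=\lceil\log_4\ln p\rceil$, and run stages $j=0,\dots,J$ on consecutive parts of the stream. Each stage uses empty counters and fresh hash functions. It replaces by zero every variable that failed the final test of an earlier stage, and we call the other variables \emph{survivors}. To evaluate an earlier test it suffices to remember whether each counter was at least the threshold, at most its negative, or neither. The output is the set of survivors after stage $J$.

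Stage $j$ uses~\eqref{eq:stage} with $\nu=4^{-j}\nu_0\ge D\sigma_*^2$. For $j<J$, take $\delta'=\delta_j:=2^{-j-3}\delta$ and $f=\delta_j/8$. For $j=J$, take $\delta'=\delta/2$ and $f=\delta/(2p)$. In all cases $f\ge\delta/(2p)\ge(8\beta)^m$.

The masked vector satisfies~\eqref{eq:tail} with $\sigma_i=0$ for the masked variables. So our theorems apply to stage $j$ whenever the survivors entering it have weight at most $4^{-j}R\nu_0$. Call such a stage \emph{valid}. Stage $0$ is valid. If stage $j<J$ is valid, Markov's inequality shows that the noise surviving it has weight at most $4^{-j}R\nu_0/8$, except with probability $\delta_j$. The signals have weight at most $R\sigma_*^2\le4^{-j}R\nu_0/8$. Hence stage $j+1$ is valid except with probability $\delta_j$, and all stages are valid except with probability $\delta/4$.

A given signal is therefore lost with probability at most $\delta/4+\delta/4+\delta/2=\delta$. Some noise variable is reported with probability at most $\delta/4+\delta/2$. The number of samples is of order
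\[
\frac{\nu_0}{u^2}\Bigl(\sum_{j<J}4^{-j}\bigl(j+\ln(1/\delta)\bigr)+\frac{\ln(p/\delta)}{\ln p}\Bigr)=O\bigl(T_*\ln(1/\delta)\bigr).
\]

(c) Suppose the procedure uses $T$ samples. Let $P_0$ be the law of its observations and internal randomness when $\mu=0$. Let $P_j$ be the law when $j$ is the only signal and $\mu_j=u$. Let $\Pi_t$ be the orthogonal projection onto the span of the measurement vectors at step $t$, so that $\operatorname{tr}\Pi_t\le M$. The chain rule for relative entropy gives
\[
\frac1p\sum_j\KL(P_0\|P_j)=\frac{u^2}{2\sigma^2p}\sum_{t\le T}\E_0\operatorname{tr}\Pi_t\le\frac T{2T_*}.
\]
Choose $j$ whose divergence is at most this average, and test whether $j$ is reported. The two error probabilities of any test sum to at least $\frac12\exp(-\KL(P_0\|P_j))$, by the Bretagnolle--Huber inequality. Thus $2\delta\ge\frac12\exp(-T/(2T_*))$, which is the first bound.

For non-adaptive measurements, the law of $\Pi_t$ does not depend on $\mu$, so the same estimate holds for the average of $\KL(P_j\|P_0)$. That average bounds the mutual information between a uniformly random $j$ and the observations. The procedure outputs exactly $\{j\}$ with probability at least $1-2\delta\ge1/2$. Fano's inequality gives $\frac12\ln p\le T/(2T_*)+\ln2$, which is the second bound. \hfill$\square$

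\end{document}
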